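\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Three Regret Regimes for Random-Order Bin Packing\\ with Known $T$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online bin packing when the number of items $T$ is known and the items arrive in uniformly random order. Liu and Li showed that regret $O(\sqrt T)$ against the hindsight optimum is then achievable for arbitrary sizes. We determine how far this bound can be improved for every interval $\cS\subseteq(0,1]$ of allowed sizes. The minimax regret is at most $1$ if the interior of $\cS$ contains no unit fraction. It is $\Theta(\log T)$ if $\cS\subseteq(1/3,1]$ and $1/2$ is interior to $\cS$. It is $\Theta(\sqrt T)$ for every other interval. Shor's $\Omega(\sqrt{T\log T})$ lower bound for an unknown horizon already holds for sizes above $1/3$, so in that range knowing $T$ reduces the regret from polynomial to logarithmic. The logarithmic upper bound comes from an algorithm that keeps a small inventory of vacant slots on a grid that coarsens as the end approaches. The matching lower bound hides an uncertain horizon at every scale of one instance. The $\Omega(\sqrt T)$ bound holds even for independent items from a known distribution on at most four sizes, with probabilities that depend on $T$.
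\end{abstract}

\section{Introduction}

In online bin packing, items arrive one by one and each must be placed irrevocably in a bin of unit capacity. The \emph{regret} of an algorithm is the number of bins it uses minus the number needed in hindsight. We consider two models of the input. In the \emph{stochastic model} the sizes are independent and identically distributed. In the more general \emph{random permutation model} an adversary chooses the sizes and the order is uniformly random. \citet{liuli} proved that if the number of items $T$ is known, expected regret $O(\sqrt T)$ is achievable in both models. This beats the lower bound of \citet{shor} for an unknown horizon by a factor of $\sqrt{\log T}$. We ask when knowing $T$ is worth more than this factor, and how much more.

\begin{table}[ht!]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
\toprule
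 & Regret & Input & Remarks\\ \hline
\citet{shor} & $\Omega(\sqrt{T\log T})$ & Unif$[0,1]$ & Unknown $T$\\ \hline
\citet{shor} & $O(\sqrt T)$ & Unif$[0,1]$ & Known $T$\\ \hline
\citet{rt} & $O(\sqrt T\log^{3/4}T)$ & Stochastic & Unknown $T$\\ \hline
\citet{bf} & $O_F(1)$ & Known finite distr.\ $F$ & Known $T$\\ \hline
\citet{liuli} & $O(\sqrt T)$ & Ran.\ perm. & Known $T$\\ \hline
\citet{adks} & $o(T)$ & Ran.\ perm.\ on $(1/3,1]$ & Best Fit\\ \hline
\citet{djks} & $o(\OPT)$ & Ran.\ perm. & Unknown $T$\\ \hline
This paper & $\Theta(\log T)$ & Ran.\ perm.\ on $(1/3,1]$ & Known $T$\\ \hline
This paper & $\Omega(\sqrt T)$ & Stochastic on $[1/3,1]$ & Known $T$\\
\bottomrule
\end{tabular}
\caption{Regret bounds for online bin packing with random input}
\label{tab}
\end{table}

Table~\ref{tab} lists the closest results, which we group by their assumptions on the sizes.

\textbf{Uniform distribution.} With known $T$, expected wasted space $\Theta(\sqrt T)$ is achievable online \citep{shor,closed}. The offline optimum also wastes $\Theta(\sqrt T)$, so this gives an upper bound on the regret but no lower bound.

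\textbf{Finite support.} For a known distribution on finitely many sizes, \citet{bf} obtain regret independent of $T$, with a constant that depends on the distribution. Liu and Li remark that they see no way to remove this dependence. Theorem~\ref{thm:sqrt} shows that it cannot be removed, even on three fixed sizes.

\textbf{Sizes above $1/3$.} Here a bin holds at most two items, so a packing is a matching. \citet{akl} showed that Best Fit has asymptotic random-order ratio at most $5/4$ in this range, and \citet{adks} showed that the ratio is $1$. We know of no earlier $o(\sqrt T)$ regret bound for arbitrary instances in this range.

\textbf{General sizes.} \citet{rt} and \citet{liuli} use a packing of past items as a template for future ones. \citet{djks} use templates to obtain $\OPT+o(\OPT)$ bins in random order without knowing $T$. Their guarantee remains meaningful when $\OPT$ is far below $T$. In our upper bound and both lower bounds, $\OPT=\Theta(T)$.

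\subsection{Our Contribution}

Let $R_T(\cS)$ be the minimax regret in the random permutation model when $T$ is known and the sizes lie in $\cS$. We find its order for every interval $\cS\subseteq(0,1]$ (Theorem~\ref{thm:main}). This rests on three results.

\begin{itemize}
\item Logarithmic regret above $1/3$. For arbitrary sizes in $(1/3,1]$ in random order, an algorithm that knows only $T$ has regret $O(\log T)$, in expectation and with high probability (Theorem~\ref{thm:upper}). This also covers every unknown distribution on $(1/3,1]$.
\item A matching lower bound. In the random permutation model, every algorithm has regret $\Omega(\log T)$ on some instance with sizes in any given neighborhood of $1/2$ (Theorem~\ref{thm:log}).
\item Tightness of the $O(\sqrt T)$ bound. The minimax regret is $\Omega(\sqrt T)$ in both models on every neighborhood of $1/d$ with $d\ge3$ an integer, and on $[1/3,b]$ for every $b>1/2$ (Theorem~\ref{thm:sqrt}). Thus adding the single size $1/3$ to $(1/3,1]$ raises $R_T$ from order $\log T$ to order $\sqrt T$.
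\end{itemize}

\subsection{Other Literature}

Several ingredients are borrowed. Placing an item in the smallest vacant slot that holds it is the rule of \citet{liuli} and \citet{adks}, and our analysis of one phase extends the queueing argument of Liu and Li. Rounding to equally spaced order statistics is the linear grouping of \citet{fl}. Folding the sizes around $1/2$ and reading the optimum off a walk is classical; see \citet{cl}. Arguments over dyadic scales are familiar in online metric matching \citep{kanoria,ps}. The $\Omega(\sqrt T)$ construction uses rare items whose correct treatment depends on the fluctuations of common ones, an idea that appears for the multisecretary problem in \citet{ag}. The new steps are the adjustment of slot counts in Lemma~\ref{lem:adjust}, the telescoping argument that it permits, and the instance of Section~\ref{sec:loglower}.

Section~\ref{sec:model} gives the model and the algorithm. Section~\ref{sec:rp} proves the two logarithmic bounds. Section~\ref{sec:sqrt} proves the square-root lower bound and completes the classification. Section~\ref{sec:disc} compares known and unknown horizons and states what remains open.

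\section{Model Setup and Algorithm}
\label{sec:model}

An online algorithm $\pi$, possibly randomized, receives sizes $\mathcal X_T=\{X_1,\dots,X_T\}$ in $(0,1]$ and uses $N^\pi(\mathcal X_T)$ bins. Its regret is
$$\Reg=N^\pi(\mathcal X_T)-\OPT(\mathcal X_T)\ge0 .$$
For an interval $\cS\subseteq(0,1]$, define
$$R_T(\cS)=\inf_\pi\ \sup_{\mathcal X_T'}\ \E[\Reg].$$
Here $\pi$ knows $T$ and $\cS$, the supremum is over multisets $\mathcal X_T'$ of $T$ sizes in $\cS$, and the input is a uniformly random ordering of $\mathcal X_T'$. Given its multiset of values, an i.i.d.\ sequence is in uniformly random order. So upper bounds pass from the random permutation model to the stochastic model, and lower bounds pass the other way.

In this section and the next, all sizes exceed $1/3$.

\subsection{Threshold Weights}

Fix $m$ items and identify them with their ranks $1,\dots,m$, so that their sizes satisfy $s_1\le\dots\le s_m$. We regard a set of these items, or a multiset of copies of them, as a vector in $\mathbb Z^m$. The set of all $m$ items is $\one$. A \emph{cut} is an integer $u\in\{0,\dots,m\}$. For a vector $x$ and cuts $u\le v$, write
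$$x[u]=\sum_{i>u}x_i,\qquad x(u,v]=x[u]-x[v].$$

An item is \emph{small} if its size is at most $1/2$, and \emph{large} otherwise. The \emph{folded order} lists the items by increasing $\min\{s_i,1-s_i\}$. Among ties, small items come first, by increasing rank, and then large items, by decreasing rank. A small item fits with a large item exactly when it precedes that item in the folded order.

A \emph{threshold} is an integer $\theta\in\{0,\dots,m\}$. The first $\theta$ items of the folded order consist of the small items of rank at most $\alpha_\theta$ and the large items of rank above $\beta_\theta$, for cuts $\alpha_\theta\le\beta_\theta$ with $\alpha_\theta+m-\beta_\theta=\theta$. These cuts satisfy
\begin{equation}\label{eq:dist}
|\alpha_\theta-\alpha_{\theta'}|+|\beta_\theta-\beta_{\theta'}|=|\theta-\theta'| .
\end{equation}
Define the linear function
$$y_\theta(x)=\tfrac12\big(x[\alpha_\theta]+x[\beta_\theta]\big).$$
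Among the first $\theta$ items it gives weight $0$ to the small ones and weight $1$ to the large ones. All other items have weight $1/2$. Equivalently, $2y_\theta(x)$ is the total count $x[0]$ plus the excess of large over small copies among the first $\theta$ items.

\begin{lemma}\label{lem:opt}
For every multiset $x$, we have $\OPT(x)=\lceil\max_\theta y_\theta(x)\rceil$.
\end{lemma}
\begin{proof}
An item of weight $1$ fits only with items of weight $0$, so every bin has weight at most $1$. This gives the lower bound. For the upper bound, scan $x$ in folded order and match each large item with an earlier unmatched small item whenever there is one. The number $U$ of unmatched large items is the maximum excess of large over small items in a prefix. Pairing the remaining small items gives $\lceil (x[0]+U)/2\rceil$ bins in total.
\end{proof}

The algorithm will have a target number $a_g$ of slots to create for each item $g$ of a set $G$, and it may miss each target by one. It uses this freedom as follows.

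\begin{definition}[Adjustment]\label{def:adjust}
Let $g_1,\dots,g_l$ be the items of $G$ in folded order. Put $\sigma_i=1$ if $g_i$ is large and $\sigma_i=-1$ otherwise. Let $a$ be an integer vector that is positive on $G$ and zero elsewhere. For $0\le i\le l$, put
$$W_i=\sum_{j\le i}\sigma_ja_{g_j},\qquad \overline W_i=\max_{0\le j\le l}\big(W_j-|i-j|\big).$$
The adjustment of $a$ is the vector $x$ supported on $G$ with $x_{g_i}=a_{g_i}-\sigma_i(\overline W_i-\overline W_{i-1})$.
\end{definition}

Let $d_G(\theta,\theta')$ be the number of items of $G$ whose position in the folded order is greater than $\min\{\theta,\theta'\}$ and at most $\max\{\theta,\theta'\}$.

\begin{lemma}\label{lem:adjust}
The adjustment $x$ is a multiset with $|x_g-a_g|\le1$ for all $g$. For every threshold $\theta$ there is a threshold $\theta'$ such that
$$\OPT(x)\le 1+y_\theta(x)+(y_{\theta'}-y_\theta)(a)-\tfrac12d_G(\theta,\theta').$$
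\end{lemma}
\begin{proof}
The sequence $\overline W$ is integer-valued and $1$-Lipschitz, which gives the first claim. The signed partial sums of $x$ are
$$W'_i=\sum_{j\le i}\sigma_jx_{g_j}=W_i-\overline W_i+\overline W_0\le\overline W_0 .$$
Suppose that the first $\theta$ items include exactly $i$ items of $G$. Let $j$ attain the maximum defining $\overline W_i$, and choose $\theta'$ so that the first $\theta'$ items include exactly $j$ items of $G$. Then
$$2\Big(\max_\phi y_\phi(x)-y_\theta(x)\Big)\le\overline W_0-W_i'=W_j-W_i-|i-j|=2(y_{\theta'}-y_\theta)(a)-d_G(\theta,\theta').$$
Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\subsection{The Algorithm}

Assume $T\ge13$, and put
$$n=\lfloor T/13\rfloor,\qquad K=\lfloor\log_2n\rfloor+1,\qquad n_k=\lfloor 2^{1-k}n\rfloor,\qquad m=n+6\sum_{k=1}^Kn_k .$$
Since $2n-K-2\le\sum_kn_k\le2n$, we have $0\le T-m\le6K+24$. Also $m\ge7n$. Let $B_0$ be the set of the first $n$ arrivals, and for $k=1,\dots,K$ let $B_k$ be the set of the next $6n_k$ arrivals. Ranks refer to these $m$ items, with equal sizes ordered by independent uniform random tags. The algorithm never needs a rank itself. It only compares items it has already seen.

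Sort $B_0$, and let $G_k$ consist of its items whose position in the sorted list is a multiple of $2^{k-1}$. We call these the \emph{marks} of phase $k$. Thus $G_1=B_0$, $|G_k|=n_k$ and $G_{K+1}=\emptyset$. A \emph{slot} with label $g$ is space reserved in a bin for one item of rank at most $g$.

\begin{algorithm}[ht!]
\caption{Slot Inventory Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Pack each item of $B_0$ in its own bin. Set $r_1=-B_0$.
\For{phase $k=1,\dots,K$}
\State Let $x_k$ be the adjustment of $a_k=8G_k-r_k$.
\State Prepare $\OPT(x_k)$ bins whose slots form an optimal packing of $x_k$.
\If{$k=1$}
\State Choose for each $g\in B_0$ a different prepared bin that has a slot labeled $g$.\label{line:hall}
\State Identify that bin with the bin holding $g$, and let $g$ occupy that slot.
\EndIf
\For{each arriving item of $B_k$}
\State Put it in a vacant slot whose label is the smallest one not below the item.
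\State If there is no such slot, the item \emph{overflows} into a bin of its own.
\EndFor
\For{each vacant slot, in any order}
\State Let $g$ be the largest mark of $G_{k+1}$ that is not above the slot's label
\Statex \hspace{4.5em}and has received fewer than $7$ slots in this loop.
\State Relabel the slot with $g$. If there is no such mark, discard the slot.
\EndFor
\State Let $r_{k+1}$ count the remaining vacant slots by label.
\EndFor
\State Pack each of the last $T-m$ items in its own bin.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is well defined. Every entry of $r_k$ is at most $7$, so $a_k$ is positive on $G_k$. In phase $1$, any $j$ marks have at least $8j$ slots, which lie in at least $4j$ bins, so Hall's theorem provides the choice in Line~\ref{line:hall}. Relabeling only shrinks slots, so the packing is feasible. The offline packings come from the scan in Lemma~\ref{lem:opt}, and the running time is polynomial.

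Just before the items of $B_k$ arrive, the vacant slots are counted by $I_k=r_k+x_k$. Lemma~\ref{lem:adjust} gives
\begin{equation}\label{eq:inv}
7G_k\le I_k\le9G_k .
\end{equation}
The constants leave two margins. A mark has at least $7$ slots and receives $6$ items on average, so items rarely move far up. Two marks leave at most about $2(9-6)=6$ slots to one mark of the next phase, which accepts $7$, so slots rarely move far down.

\subsection{The Packing Dynamic in One Phase}

Let $o_k$ be the number of overflows in phase $k$. For a cut $u$, let $p_k(u)$ count the items of $B_k$ of rank at most $u$ that overflow or take a slot with label above $u$. Let $q_k(u)$ count the vacant slots with label above $u$ that are discarded, or given a label at most $u$, at the end of the phase.

We measure how unevenly the marks and arrivals are spread around a reference cut $z$. Put $\eta=1/200$ and $\rho_k=2^{1-k}n/m$. Let $e_k(z)\ge0$ be the least number such that
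\begin{equation}\label{eq:disc}
\big|(D-\rho_k\one)[u]-(D-\rho_k\one)[z]\big|\le\varepsilon_k(u;z):=\eta\rho_k|u-z|+e_k(z)
\end{equation}
for all cuts $u$ and all $D\in\{G_k,\ 2G_{k+1},\ B_k/6\}$.

\begin{proposition}\label{prop:phase}
For every phase $k$ and all cuts $u,z$,
\begin{align}
I_k[u]+o_k&=r_{k+1}[u]+B_k[u]+p_k(u)+q_k(u),\label{eq:balance}\\
p_k(u)+q_k(u)&\le63\,\varepsilon_k(u;z).\label{eq:cross}
\end{align}
\end{proposition}
\begin{proof}
Let $V$ count the vacant slots just before relabeling. For cuts $u\le v$, exactly $B_k(u,v]+p_k(u)-p_k(v)$ items take slots with labels in $(u,v]$. Hence
\begin{equation}\label{eq:flow}
V(u,v]=(I_k-B_k)(u,v]-p_k(u)+p_k(v).
\end{equation}
Taking $v=m$ and using $p_k(m)=o_k$ and $r_{k+1}[u]=V[u]-q_k(u)$ gives \eqref{eq:balance}.

Now let $v\ge u$ be the largest cut such that every mark of $G_{k+1}$ in $(u,v]$ receives $7$ slots. Either $v=m$, or $v+1$ is a mark that never fills up. In both cases $q_k(v)=0$, and so
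$$q_k(u)=(V-7G_{k+1})(u,v].$$
Let $v'\le v$ be the smallest cut with $V(v',v]=0$. Either $v'=0$, or a slot labeled $v'$ stays vacant throughout the phase. In both cases $p_k(v')=0$, and \eqref{eq:flow} gives $p_k(v)=(B_k-I_k)(v',v]$. Combining these identities with \eqref{eq:flow} and \eqref{eq:inv},
$$p_k(u)+q_k(u)\le(9G_k-B_k-7G_{k+1})(u,v]+(B_k-7G_k)(v',v].$$

Put $L=(v-u)+(v-v')$. If $G_k$, $2G_{k+1}$ and $B_k/6$ are each replaced by $\rho_k\one$, the right side becomes $-\frac12\rho_k(v-u)-\rho_k(v-v')\le-\frac12\rho_kL$. At each of the cuts $u,v,v'$, the bound in \eqref{eq:disc} is at most $\varepsilon_k(u;z)+\eta\rho_kL$. The absolute coefficients of the three vectors sum to $(9+6+3.5)+(6+7)=31.5$, and each interval has two ends. Therefore
$$p_k(u)+q_k(u)\le-\tfrac12\rho_kL+63\big(\varepsilon_k(u;z)+\eta\rho_kL\big)\le63\,\varepsilon_k(u;z).\qedhere$$
\end{proof}

\section{Analysis for Random Permutation Model}
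\label{sec:rp}

We first bound the regret of Algorithm~\ref{alg} for every arrival order, and then evaluate that bound for a random order. The last subsection shows that the resulting rate is optimal.

\subsection{Relation with the Offline Benchmark}

Each phase has its own optimal threshold, and bounding the phases separately would lose order $\sqrt T$. Lemma~\ref{lem:adjust} links the thresholds of consecutive phases and charges for the distance between them. This charge pays for all errors that grow with distance.

\begin{proposition}\label{prop:det}
For every arrival order, Algorithm~\ref{alg} satisfies
$$\Reg\le 7K+24+83\max_z\sum_{k=1}^Ke_k(z).$$
\end{proposition}
\begin{proof}
The first $m$ items use at most $N=\sum_k(\OPT(x_k)+o_k)$ bins. Set $\theta_K=0$. For $k=K,\dots,1$, let $\theta_{k-1}$ be the threshold that Lemma~\ref{lem:adjust} assigns to $\theta_k$ in phase $k$. Write $y^k=y_{\theta_k}$ and $d_k=d_{G_k}(\theta_k,\theta_{k-1})$. Let $w_k$ be the average of $p_k+q_k$ over the two cuts $\alpha_{\theta_k}$ and $\beta_{\theta_k}$. Then
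\begin{align*}
\OPT(x_k)+o_k&\le1+y^k(I_k)+o_k-y^{k-1}(r_k)+8(y^{k-1}-y^k)(G_k)-\tfrac12d_k\\
&=1+y^k(r_{k+1})-y^{k-1}(r_k)+y^k(B_k)+8(y^{k-1}-y^k)(G_k)+w_k-\tfrac12d_k .
\end{align*}
The first line is Lemma~\ref{lem:adjust} with $a_k=8G_k-r_k$, and the second is \eqref{eq:balance}. Sum over $k$, using $r_1=-B_0$, $r_{K+1}=G_{K+1}=0$ and $\sum_{k=0}^KB_k=\one$. This gives
\begin{equation}\label{eq:tele}
N\le K+y^0(\one)+\sum_{k=1}^K\Big((y^k-y^0)(B_k-8G_k+8G_{k+1})+w_k-\tfrac12d_k\Big).
\end{equation}

We take the two cuts of $\theta_0$ as reference cuts. Put $\bar e_k=\frac12(e_k(\alpha_{\theta_0})+e_k(\beta_{\theta_0}))$ and
$$h_k(\theta)=\tfrac12\big(\varepsilon_k(\alpha_\theta;\alpha_{\theta_0})+\varepsilon_k(\beta_\theta;\beta_{\theta_0})\big)=\tfrac12\eta\rho_k|\theta-\theta_0|+\bar e_k .$$
By \eqref{eq:dist}, \eqref{eq:disc} and \eqref{eq:cross},
\begin{align*}
(y^k-y^0)(B_k-8G_k+8G_{k+1})&\le(6-8+4)\rho_k\,(y^k-y^0)(\one)+(6+8+4)\,h_k(\theta_k),\\
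w_k&\le63\,h_k(\theta_k),\\
\tfrac12d_k&\ge\tfrac12\rho_k|\theta_k-\theta_{k-1}|-h_k(\theta_k)-h_k(\theta_{k-1}).
\end{align*}
Since $\sum_k2\rho_k\le4n/m<1$, the number $y^0(\one)+\sum_k2\rho_k(y^k-y^0)(\one)$ is a convex combination of the numbers $y^k(\one)$. By Lemma~\ref{lem:opt} it is at most $\OPT(\one)$. With $\Lambda=\sum_k\rho_k|\theta_k-\theta_{k-1}|$, inequality \eqref{eq:tele} becomes
$$N\le K+\OPT(\one)+\sum_{k=1}^K\big(82\,h_k(\theta_k)+h_k(\theta_{k-1})\big)-\tfrac12\Lambda .$$

The triangle inequality and $\sum_{k\ge j}\rho_k\le2\rho_j$ show that $\sum_k\rho_k|\theta_k-\theta_0|$ and $\sum_k\rho_k|\theta_{k-1}-\theta_0|$ are both at most $2\Lambda$. Hence
$$N\le K+\OPT(\one)+83\sum_{k=1}^K\bar e_k+\big(83\eta-\tfrac12\big)\Lambda .$$
The last term is nonpositive. Finally, $\OPT(\one)\le\OPT(\mathcal X_T)$, and the last $T-m$ items use at most $6K+24$ bins.
\end{proof}

\subsection{Regret Upper Bound}

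Maximizing over $z$ separately in each phase would give $O(\log^2T)$. Proposition~\ref{prop:det} uses the same cut in all phases, so one union bound suffices. We use the following inequality.

\begin{proposition}[Proposition 1.1 in \citet{chatterjee}]\label{prop:chat}
Let $c_{ti}\in[0,1]$ for $1\le t,i\le m$, let $\sigma$ be a uniformly random permutation of $\{1,\dots,m\}$, and let $X=\sum_tc_{t\sigma(t)}$. For all $s>0$,
$$\prob(|X-\E X|\ge s)\le2\exp\Big(-\frac{s^2}{4\E X+2s}\Big).$$
\end{proposition}

\begin{theorem}[Upper bound for sizes above $1/3$]\label{thm:upper}
There is an absolute constant $C$ such that, for every multiset of $T\ge13$ sizes in $(1/3,1]$ arriving in uniformly random order, Algorithm~\ref{alg} satisfies
$$\prob\big(\Reg>C(\log T+t)\big)\le e^{-t}\qquad\text{for all }t\ge0 .$$
In particular, $\E[\Reg]=O(\log T)$.
\end{theorem}
\begin{proof}
Condition on the set of the first $m$ items and on their tags. Their ranks then arrive in uniformly random order. For $k=0,\dots,K$, put $\mu_k=|B_k|/m$ and
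\begin{equation}\label{eq:delta}
\delta_k(z)=\max_J\Big(\big|B_k(J)-\mu_k|J|\big|-\eta\mu_k|J|\Big).
\end{equation}
Here $B_k(J)=|B_k\cap J|$, and $J$ ranges over the rank intervals $(u,z]$ and $(z,u]$, including the empty one. For $k\ge1$ and every interval $J$, both $G_k(J)$ and $2G_{k+1}(J)$ are within $2$ of $2^{1-k}B_0(J)$. Also $\rho_k=2^{1-k}\mu_0$ and $0\le\rho_k-\mu_k/6\le1/m$. It follows that
\begin{equation}\label{eq:edelta}
e_k(z)\le2+2^{1-k}\delta_0(z)+\delta_k(z).
\end{equation}

Call an interval in \eqref{eq:delta} \emph{$k$-regular} if its length is a multiple of $\lceil1/\mu_k\rceil$, or if it is $(0,z]$ or $(z,m]$. Take a maximizer $J$ in \eqref{eq:delta}. Keeping its end $z$ fixed, extend it to the nearest $k$-regular interval if $B_k(J)\ge\mu_k|J|$, and shorten it to the nearest one otherwise. This changes $\mu_k|J|$ by at most $1$, so it lowers the objective by at most $2$.

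For a cut $z$ and $k$-regular intervals $J_k$ at $z$, consider $X=\sum_{k=0}^KB_k(J_k)$. Let $Y$ be the maximum of $|X-\E X|-\eta\E X$ over all choices of $z,J_0,\dots,J_K$. Given regular intervals, split the phases into two groups by the sign of $B_k(J_k)-\mu_k|J_k|$. Each group is one of the choices in $Y$, with empty intervals in the other phases. Therefore
\begin{equation}\label{eq:Y}
\max_z\sum_{k=0}^K\delta_k(z)\le2Y+2(K+1).
\end{equation}

Each $X$ has the form in Proposition~\ref{prop:chat}: put $c_{ti}=1$ if time $t$ belongs to phase $k$ and $i\in J_k$, and $c_{ti}=0$ otherwise. Let $\lambda>0$ and $s=\eta\E X+\lambda$. Then $4\E X+2s\le802s$. With $\gamma=\eta/802$, we obtain
$$\prob\big(|X-\E X|-\eta\E X\ge\lambda\big)\le2e^{-\lambda/802}\prod_{k=0}^Ke^{-\gamma\mu_k|J_k|}.$$
For fixed $z$ and $k$, the sum of $e^{-\gamma\mu_k|J|}$ over $k$-regular $J$ is at most the absolute constant $A=2+2/(1-e^{-\gamma})$. A union bound gives
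$$\prob(Y\ge\lambda)\le2(m+1)A^{K+1}e^{-\lambda/802}.$$
By Proposition~\ref{prop:det}, \eqref{eq:edelta} and \eqref{eq:Y}, the regret is $O(K+Y)$. Since $K=O(\log T)$, the theorem follows.
\end{proof}

\subsection{Regret Lower Bound}
\label{sec:loglower}

An algorithm that knows $T$ need not know when the last item from a given range of sizes has arrived. We build nested ranges so that this uncertainty costs a constant at each of $\Theta(\log T)$ scales.

Fix $\epsilon\in(0,1/6]$. In this subsection, $K\ge1$ is the largest integer with $2\cdot4^K\le T$. Put $M=2^K$ and $\delta=\epsilon/(2M)$. There are \emph{stations} $i=1,\dots,M-1$. Station $i$ has \emph{level} $j$ if $2^j$ is the largest power of two dividing $i$. It then owns four groups of $4^j$ distinguishable items each, with the following sizes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l}
\toprule
Group & Size\\ \hline
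1 & $\frac12-2i\delta$\\
2 & $\frac12+(2i-1)\delta$\\
3 & $\frac12+2i\delta$ if the item is active, and $\frac12$ otherwise\\
4 & $\frac12-(2i-1)\delta$ if the item is active, and $\frac12$ otherwise\\
\bottomrule
\end{tabular}
\end{center}
A \emph{pattern} selects, at every station, equally many active items from groups 3 and 4. We draw a pattern uniformly at random, independently of the arrival order. The stations own fewer than $2\cdot4^K$ items, and we add items of size $1/2$ to reach $T$.

Every pattern has $\OPT=\lceil T/2\rceil$. At each station, pair the active items of group 3 with items of group 1, and the active items of group 4 with items of group 2. The remaining items of groups 1 and 2 pair with each other. The items of size $1/2$ pair among themselves.

The \emph{index} of an item is $0$ if its size is $1/2$, and is its station otherwise. In the final online packing, the \emph{reach} $\ell(x)$ of an item $x$ is the absolute difference between its index and that of its partner. If $x$ is alone in its bin, set $\ell(x)=M$.

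\begin{lemma}\label{lem:reach}
Every packing uses at least $\frac T2+\frac1{8M}\sum_x\ell(x)$ bins.
\end{lemma}
\begin{proof}
Give an item of index $i$ weight $\frac12+\frac i{4M}$ if it is large, and $\frac12-\frac i{4M}$ if it is small. The total weight is $T/2$. A large item of index $i$ fits only with small items of index at least $i$. Hence any bin with two items, of indices $i$ and $i'$, has weight at most $1-|i-i'|/(4M)$. A bin with one item has weight at most $3/4$. Summing over the bins proves the claim.
\end{proof}

For a station $i$ of level $j$, call an item \emph{central} if its index is within $2^{j-1}$ of $i$. The station \emph{fails} if some central item has reach at least $2^{j-1}$.

\begin{proposition}\label{prop:fail}
Under every online algorithm, each station fails with probability at least $1/128$.
\end{proposition}
\begin{proof}
Let station $i$ have level $j$, and put $g=4^j$. Its \emph{block} consists of the stations $i'$ with $|i'-i|<2^j$. The block owns $\sum_{j'\le j}2^{j-j'}\cdot4\cdot4^{j'}<8g$ items. With probability at least $2g^2/(8g)^2=1/32$, the last two of them to arrive are an item of group 3 and an item of group 4 of station $i$. Fix such an arrival order, and fix the algorithm's random bits. Call these two items $x$ and $x'$, with $x$ arriving first.

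Switching off $x$ and $x'$ is a bijection from the patterns in which both are active to those in which both are inactive. Each of these two sets of patterns has probability
$$\binom{2g-2}{g-1}\Big/\binom{2g}{g}=\frac{g}{2(2g-1)}\ge\frac14 .$$
It suffices to show that the station fails under at least one of any two corresponding patterns. Under both, the algorithm has the same packing just before $x$ arrives.

Suppose that some central item is alone in its bin at that moment. Under the inactive pattern, every item from $x$ onward has index $0$ or belongs to a station outside the block. Its index is therefore at distance at least $2^j$ from $i$. Whether or not the lone item later gets a partner, its reach is at least $2^{j-1}$.

Suppose instead that every central item seen so far has a partner. Under the active pattern, $x$ has index $i$ and cannot join any of these items. The only later central item is $x'$, and the sizes of $x$ and $x'$ sum to $1+\delta$. So $x$ ends alone or with a noncentral partner, and its reach is at least $2^{j-1}$.
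\end{proof}

\begin{theorem}[Lower bound near $1/2$]\label{thm:log}
Let $0<\epsilon\le1/6$ and $T\ge8$. For every randomized online algorithm that knows $T$, there is a multiset of $T$ sizes in $(\frac12-\epsilon,\frac12+\epsilon)$ on which, in uniformly random order,
$$\E[\Reg]\ge2^{-13}\lfloor\log_4(T/2)\rfloor-\tfrac12 .$$
\end{theorem}
\begin{proof}
Let each failing station of level $j$ charge $2^j$ to an item that witnesses its failure. An item is central for at most one station of each level. So item $x$ is charged at most $\sum_{j:\,2^{j-1}\le\ell(x)}2^j\le4\ell(x)$. There are $M/2^{j+1}$ stations of level $j$ for $j=0,\dots,K-1$. Proposition~\ref{prop:fail} gives
$$4\,\E\sum_x\ell(x)\ge K\cdot\frac M2\cdot\frac1{128}.$$
By Lemma~\ref{lem:reach}, the algorithm uses at least $T/2+2^{-13}K$ bins in expectation. Some fixed pattern attains this bound, and its optimum is $\lceil T/2\rceil$.
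\end{proof}

\section{Stochastic Model and Classification of Intervals}
\label{sec:sqrt}

\subsection{Three or More Items per Bin}

We give two constructions. In both, each item is independently \emph{rare} with probability $T^{-1/2}$. An item that is not rare has type $P$ with probability $p$, and type $Q$ otherwise.

\textbf{Construction A.} Suppose that $1/d$ is interior to $\cS$ for an integer $d\ge3$. Types $P,Q,U,V$ have size $1/d+\delta e$, with \emph{offsets}
$$e_P=1,\qquad e_Q=-(d-1),\qquad e_U=d^2,\qquad e_V=-d^2 .$$
Choose $\delta>0$ so that all four sizes lie in $\cS\cap(\frac1{d+1},\frac1{d-1})$. Then any $d-1$ items fit in a bin and no $d+1$ items do. A set of $d$ items fits exactly when its offsets sum to at most $0$. Let $p=(d-1)/d$. A rare item has type $U$ with probability $1/3$ and type $V$ otherwise. Call a bin \emph{committed} if it contains both a $U$ and a $V$.

\textbf{Construction B.} Suppose that $1/3\in\cS$ and that $1/2$ is interior to $\cS$. Types $P$ and $Q$ have sizes $\frac12+\delta$ and $\frac12-\delta$ in $\cS$, with $0<\delta<1/6$. Let $p=1/2$. Every rare item has type $U$ and size $1/3$. Call a bin \emph{committed} if it contains at least two items of type $U$. Put $d=3$.

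Let $n_P,n_Q,n_U,n_V$ count the types, and let $R$ count the rare items. Put $Z=(1-p)n_P-p\,n_Q$. Let $H$ be the final number of committed bins. The next lemma shows that the right value of $H$ depends on the sign of $Z$.

\begin{lemma}\label{lem:conflict}
The following hold in both constructions.
\begin{enumerate}
\item[(a)] If $Z\ge R$, then $\Reg\ge H/d-2$.
\item[(b)] If $Z\le-dR$, and in Construction A also $n_V\ge n_U$, then $\Reg\ge(n_U/d-H)/d-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider Construction A. A bin holds at most $d-1$ items of positive offset. A committed bin holds at most $d-2$ of them, since otherwise it has $d$ items whose offsets sum to at least $d-2>0$. Hence $N^\pi\ge(n_P+n_U+H)/(d-1)$. If $Z\ge R$, then $n_P\ge(d-1)(n_Q+n_V)$. We can then pack each $Q$ and each $V$ with $d-1$ items of type $P$, and the rest $d-1$ to a bin. So $\OPT\le(n_P+n_U)/(d-1)+1$, which gives (a).

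A bin with a $U$ and no $V$ holds at most $d-1$ items, because $d^2>(d-1)^2$. There are at least $n_U/d-H$ such bins, so $N^\pi\ge(T+n_U/d-H)/d$. Under the hypothesis of (b), we have $n_Q\ge n_P/(d-1)+(d-2)n_U$. Pack each $U$ with one $V$ and $d-2$ items of type $Q$. Pack each full group of $d-1$ items of type $P$ with one $Q$, and put any leftover $P$'s in one bin. The remaining items have negative offsets and go $d$ to a bin. All but two bins hold $d$ items, so $\OPT\le T/d+2$. This gives (b).

Consider Construction B. A committed bin contains no $P$, so $N^\pi\ge n_P+H$. If $Z\ge R$, then $n_P\ge n_Q+n_U$ and $\OPT=n_P$, which gives (a). A bin with three items consists of three $U$'s, so $N^\pi\ge(T-H)/2$. If $Z\le0$, we can pack the common items in pairs and the rare ones in triples, so $\OPT\le T/2-n_U/6+2$. Thus $\Reg\ge(n_U/3-H)/2-2$. Together with $\Reg\ge0$, this gives (b).
\end{proof}

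\begin{theorem}[Lower bound for stochastic model]\label{thm:sqrt}
Let $\cS\subseteq(0,1]$ be an interval. Suppose that $1/d$ is interior to $\cS$ for some integer $d\ge3$, or that $1/3\in\cS$ and $1/2$ is interior to $\cS$. There are $c_{\cS}>0$ and distributions $F_T$ on at most four fixed sizes in $\cS$ with the following property. For all large $T$, every randomized online algorithm that knows $T$ and $F_T$ has $\E[\Reg]\ge c_{\cS}\sqrt T$ on $T$ independent samples from $F_T$.
\end{theorem}
\begin{proof}
Use the corresponding construction. Put $c=1/(16d)$ and $\tau=\lfloor(1-c/2)T\rfloor$. Let $Z_\tau$ and $H_\tau$ be the values of $Z$ and $H$ after $\tau$ items. Let $\mathcal G$ be the event that $R\le2\sqrt T$, that $n_U\ge\sqrt T/4$, that at most $c\sqrt T$ rare items arrive after time $\tau$, and, in Construction A, that $n_V\ge n_U$. By Chebyshev's inequality, $\prob(\mathcal G)\to1$. A bin becomes committed only when it receives a rare item. So on $\mathcal G$,
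$$H_\tau\le H\le H_\tau+c\sqrt T\qquad\text{and}\qquad n_U/d\ge4c\sqrt T .$$

Let $\xi=1$ if $H_\tau\ge2c\sqrt T$, and $\xi=-1$ otherwise. Suppose that $\mathcal G$ holds and $\xi Z\ge2d\sqrt T$. Then Lemma~\ref{lem:conflict} gives $\Reg\ge c\sqrt T/d-2$, by part (a) if $\xi=1$ and by part (b) if $\xi=-1$.

The increments of $Z$ are independent and bounded, with mean zero and variance $(1-T^{-1/2})p(1-p)\le1/4$. Hence $\prob(|Z_\tau|\le\sqrt T)\ge3/4$. The variable $(Z-Z_\tau)/\sqrt T$ is independent of $(Z_\tau,\xi)$, and it converges in law to a nondegenerate centered normal variable. So there is $q>0$, depending only on the construction, such that for large $T$ each of the two events $\pm(Z-Z_\tau)\ge(2d+1)\sqrt T$ has probability at least $q$. Therefore $\prob(\xi Z\ge2d\sqrt T)\ge3q/4$. Since the regret is never negative,
$$\E[\Reg]\ge\big(\tfrac34q-o(1)\big)\big(c\sqrt T/d-2\big).\qedhere$$
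\end{proof}

\subsection{The Three Regimes}

\begin{theorem}[Minimax regret in random order with known $T$]\label{thm:main}
Let $\cS\subseteq(0,1]$ be a nonempty interval.
\begin{enumerate}
\item[(i)] If no unit fraction is interior to $\cS$, then $R_T(\cS)\le1$.
\item[(ii)] If $1/2$ is interior to $\cS$ and $\cS\subseteq(1/3,1]$, then $R_T(\cS)=\Theta(\log T)$.
\item[(iii)] In every other case $R_T(\cS)=\Theta(\sqrt T)$, with a lower constant that may depend on $\cS$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), $\cS\subseteq[\frac1{d+1},\frac1d]$ for some integer $d\ge1$. Pack the items of size exactly $\frac1{d+1}$ in groups of $d+1$, and the others in groups of $d$. Give these two kinds of items weights $\frac1{d+1}$ and $\frac1d$. Every feasible bin has weight at most $1$. If the two kinds have total weights $a$ and $b$, the algorithm uses $\lceil a\rceil+\lceil b\rceil\le\lceil a+b\rceil+1\le\OPT+1$ bins.

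Case (ii) follows from Theorems~\ref{thm:upper} and~\ref{thm:log}.

In case (iii), either some $1/d$ with $d\ge3$ is interior to $\cS$, or $1/2$ is interior and $1/3\in\cS$. Theorem~\ref{thm:sqrt} gives the lower bound. The upper bound is Theorem 2 of \citet{liuli}, which gives expected regret at most $12\sqrt T+O(\log^3T)$ for arbitrary sizes in random order with known $T$.
\end{proof}

\section{Discussions}
\label{sec:disc}

Theorem~\ref{thm:upper} depends on the horizon being known. \citet{shor} proved that if the sizes are independent and uniform on $[0,1]$, and the number of items is unknown and uniform on $\{1,\dots,T\}$, then every online algorithm wastes $\Omega(\sqrt{T\log T})$ space in expectation. This bound transfers to sizes above $1/3$. The map $s\mapsto(1+s)/3$ preserves which pairs fit together, so any online packing of the images is also an online packing of the original items. The images are uniform on $(1/3,2/3)$. In folded order they are large or small according to independent fair coins, so by Lemma~\ref{lem:opt} the expected optimum for $t$ of them is $t/2+O(\sqrt t)$. Hence the regret on $(1/3,2/3)$ is $\Omega(\sqrt{T\log T})$ with such an unknown horizon, against $O(\log T)$ with a known one.

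In cases (i) and (iii) of Theorem~\ref{thm:main}, the same rates hold in the stochastic model. In case (ii) only the upper bound is proved for that model. The instance of Section~\ref{sec:loglower} has exactly as many small as large items at every positive index, and independent sampling destroys this balance. We leave open whether independent items above $1/3$ can be packed with regret $o(\log T)$ uniformly over all distributions. By Theorem~\ref{thm:log}, a positive answer would separate the two models.

\end{document}
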